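# A Short Proof of the G-Computation Formula for Functional Longitudinal Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

When treatment and confounders influence each other at every instant, the g-computation formula cannot be derived one visit at a time. Ying (2024a) stated such a formula for a limit of discretized interventions. We show that the theorem is false as printed, because its randomization assumption admits ordinary unmeasured confounding. We repair that assumption, keep the other three, and prove the resulting theorem from one stopped telescoping sum. The proof covers general path spaces, signed treatment regimes and unbounded outcomes, and uses no stochastic calculus. It also gives the inverse probability weighting formula and an explicit bound on the bias. We provide sufficient conditions in the form of the original assumption, with counterexamples showing that none of them can be dropped.

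**Keywords:** Causal Inference; G-Computation; Functional Data; Continuous Time; Stopping.

## 1. Introduction

In a longitudinal observational study, a covariate may respond to earlier treatment and also guide later treatment. The g-computation formula adjusts for this feedback. It keeps the conditional laws of the covariates and replaces those of the treatment by a regime of interest. An identification theorem must then show that the resulting distribution describes the potential outcomes.

For regular longitudinal data, with fixed visit times, this was done by Robins (1986). Gill and Robins (2001) treated continuously distributed variables, where null sets become an obstacle.

For irregular longitudinal data, with finitely many random visits, Lok (2008), Røysland (2011) and Rytgaard et al. (2022) developed counting process methods. Gill and Robins (2004) conjectured a g-computation formula in this setting, and Ryalen et al. (2026) proved one using compensators and likelihood ratio processes. Ohlendorff et al. (2026) studied interventions at visit times. These results rely on the point process structure.

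For functional longitudinal data, whose paths may change continuously, Sun and Crawford (2022) identified parameters of structural models. Ying (2024a) proposed a model-free approach: intervene on a finite partition of time and let the mesh tend to zero. The approach was later extended to dynamic regimes and to censored outcomes (Ying, 2024b, 2025). Its main result is the g-computation formula, Theorem 1 of Ying (2024a), on which the other identification formulas of that paper rest. We know of no proof at this generality independent of Ying's.

In this paper we give a shorter proof, with one necessary qualification. **The theorem cannot be proved under its printed assumptions, since Proposition 1 gives a counterexample.** We prove its full conclusion after replacing the randomization assumption.

The original argument builds nested conditional expectations one level at a time and incurs an error at each level. Those errors are averaged under an intervened law, whereas the assumption controls them under the observed law. We replace the nested argument by a single pathwise identity, stopped before the accumulated error exceeds one. The error is then a bounded function, so it passes directly from one law to the other.

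The ingredients are classical. Telescoping underlies the arguments of both Robins (1986) and Ying (2024a), and sums of stagewise confounding errors are familiar from sensitivity analysis (Robins et al., 2000). Gill and Robins (2004) suggested following the conditional law of a potential outcome as a martingale. Stopping a predictable sum is a standard localization device, as in Lenglart (1977). Our contribution is to combine them in this setting and to supply assumptions under which the formula is true.

## 2. Identification for Functional Longitudinal Data

We use the setting of Ying (2024a), on a time interval $[0,\tau]$.

- $A(t)$ and $L(t)$ are the treatment and the covariates. Their histories are $\bar A(t)$ and $\bar L(t)$, and their complete paths are $\bar A$ and $\bar L$. We put $\bar A(t)=\bar A$ for $t>\tau$.
- The sample space and the path spaces are Polish. The space of treatment paths is $\mathcal A$. We write $\mathbb P$ both for the underlying probability and for the law of $(\bar A,\bar L)$.
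- The outcome $Y$ is a component of $L(\tau)$. The potential outcome $Y_{\bar a}(\omega)$ is jointly measurable in $(\bar a,\omega)$.
- A partition $\Delta=\{0=t_0<\dots<t_K=\tau\}$ has mesh $|\Delta|$. Histories at $t_{-1}$ are empty.
- For a finite signed measure $\mu$, the variation measure is $|\mu|$ and its total mass is $\|\mu\|_{\mathrm{TV}}$. We write $x\wedge y=\min(x,y)$.

Given a measurable function $\nu$ and a finite signed measure $\mathbb G$ on $\mathcal A$, the parameter of interest is

$$\psi=\int_{\mathcal A}\mathbb E\{\nu(Y_{\bar a})\}\,\mathbb G(\mathrm d\bar a).\tag{1}$$

Each $\nu(Y_{\bar a})$ is assumed integrable, and its mean is assumed $\mathbb G$-integrable. We write $\nu_c=\max(-c,\nu\wedge c)$. If $\nu$ is bounded, then $\nu_c=\nu$ for all large $c$.

### 2.1. Weak identification assumptions

Given $\Delta$, let $k_j=\mathbb P\{\mathrm d\bar l(t_j)\mid\bar a(t_j),\bar l(t_{j-1})\}$ be a probability kernel that prolongs the covariate history from $t_{j-1}$ to $t_j$. The discretized intervention is

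$$\mathbb P_\Delta(\mathrm d\bar a\,\mathrm d\bar l)=\mathbb G(\mathrm d\bar a)\prod_{j=0}^K k_j.\tag{2}$$

This is Ying's product with its treatment factors collected into $\mathbb G$. Any versions of the kernels may be used. (Ying sets them to zero on null histories. If mass is lost in the limit under that convention, the formula can fail even for $\nu=1$. If none is lost, the convention does not affect the limit.)

The first three assumptions are Ying's.

**Assumption 1 (Intervenable)** *There is a signed measure $\mathbb P_{\mathbb G}$ such that $\|\mathbb P_\Delta-\mathbb P_{\mathbb G}\|_{\mathrm{TV}}\to0$ as $|\Delta|\to0$.*

**Assumption 2 (Positivity)** *$\mathbb P_{\mathbb G}\ll\mathbb P$. We write $Q=\frac{\mathrm d\mathbb P_{\mathbb G}}{\mathrm d\mathbb P}(\bar A,\bar L)$.*

**Assumption 3 (Consistency)** *$Y=Y_{\bar A}$ almost surely.*

We write $\mathbb E_{\mathbb G}$ for integration against $\mathbb P_{\mathbb G}$, and take $\nu(Y)$ to be $\mathbb P_{\mathbb G}$-integrable so that the formula has a meaning. Ying's fourth assumption is as follows.

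**Assumption 4 (Randomization, as printed)** *There is a bounded function $\varepsilon(t,\eta)>0$, with $\int_0^\tau\varepsilon(t,\eta)\,\mathrm dt\to0$ as $\eta\to0$, such that for all $\bar a$, $t\in[0,\tau]$ and $\eta>0$,*

$$\big\|\mathbb E\{\nu(Y_{\bar a})\mid\bar A(t+\eta),\bar L(t)\}-\mathbb E\{\nu(Y_{\bar a})\mid\bar A(t),\bar L(t)\}\big\|_1<\varepsilon(t,\eta).\tag{3}$$

Theorem 1 of Ying (2024a) asserts that Assumptions 1–4 imply $\psi=\mathbb E_{\mathbb G}\{\nu(Y)\}$.

**Proposition 1 (Failure of the printed statement)** *There is a study with binary treatment, binary outcome and a deterministic regime in which Assumptions 1–4 hold with $\varepsilon(t,\eta)=3(\eta\wedge1)$, yet $\psi=1/2$ and $\mathbb E_{\mathbb G}\{\nu(Y)\}=1/4$. Moreover, under Assumptions 1–4 the observed law does not determine $\psi$.*

The printed proof ends by asserting that $\sum_j\varepsilon(t_j,t_{j+1}-t_j)\to0$. On a grid of width $\eta$, that sum corresponds to $\eta^{-1}\int\varepsilon(t,\eta)\,\mathrm dt$, which need not vanish. We therefore place the assumption on the sum of the errors.

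Let $Z=(Z_{\bar a})$ be a bounded, jointly measurable family of random variables. Define functions of the path $(\bar a,\bar l)$ by

$$
\begin{aligned}
U_j&=\mathbb E\{Z_{\bar a}\mid\bar A(t_j)=\bar a(t_j),\ \bar L(t_j)=\bar l(t_j)\},\\
V_j&=\mathbb E\{Z_{\bar a}\mid\bar A(t_j)=\bar a(t_j),\ \bar L(t_{j-1})=\bar l(t_{j-1})\},
\end{aligned}
$$

with $U_{-1}=\mathbb E(Z_{\bar a})$. We compute $U_j$ from a regular conditional probability on the sample space. By the tower property we may take $V_j=\int U_j\,\mathrm dk_j$ at every path. Put

$$S_\Delta(Z)=\sum_{j=0}^K|V_j-U_{j-1}|.$$

Evaluated at $(\bar A,\bar L)$, this is a random variable. Up to a null set it does not depend on the versions chosen, because regular conditional probabilities are almost surely unique as measures.

For $Z_{\bar a}=\nu(Y_{\bar a})$, the terms with $j\ge1$ are the differences in (3), taken at the treatment path actually received. The term $j=0$ measures confounding of the initial treatment.

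**Assumption 4\* (Summed randomization)** *For each sufficiently large $c$, the family $Z_{\bar a}=\nu_c(Y_{\bar a})$ satisfies $S_\Delta(Z)\to0$ in probability on the event $\{Q\ne0\}$, along some sequence of partitions with $|\Delta|\to0$.*

This asks only for convergence in probability, under the original measure $\mathbb P$. It imposes no rate and no moment condition on the errors. Ying's chain of inequalities treats the errors as if $\int S_\Delta\,\mathrm d|\mathbb P_\Delta|\to0$. For bounded $\nu$, that condition implies Assumption 4\* by Assumptions 1 and 2.

### 2.2. Identification formulas

In Ying's notation, $\mathbb E_{\mathbb G}\{\nu(Y)\}$ is the initial value $H_{\mathbb G}(0-)$ of the g-computation process, and $Q$ is the terminal value $Q_{\mathbb G}(\tau)$ of the weighting process.

**Theorem 1 (G-computation formula)** *Under Assumptions 1–3 and 4\*,*

$$\int_{\mathcal A}\mathbb E\{\nu(Y_{\bar a})\}\,\mathbb G(\mathrm d\bar a)=\mathbb E_{\mathbb G}\{\nu(Y)\}.$$

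The proof, in Appendix A.1, establishes one inequality. Under Assumptions 1 and 2 alone, every partition $\Delta$ and every family with $|Z_{\bar a}|\le1$ satisfy

$$\left|\mathbb E(QZ_{\bar A})-\int\mathbb E(Z_{\bar a})\,\mathbb G(\mathrm d\bar a)\right|\le4\|\mathbb P_\Delta-\mathbb P_{\mathbb G}\|_{\mathrm{TV}}+3\,\mathbb E\big[|Q|\{S_\Delta(Z)\wedge1\}\big].\tag{4}$$

The first term on the right measures discretization and the second measures confounding. Thus (4) also bounds the bias when randomization fails.

The definition of $Q$ immediately gives the second formula.

**Theorem 2 (Inverse probability weighting formula)** *Under Assumptions 1–3 and 4\*, $\psi=\mathbb E\{Q\,\nu(Y)\}$.*

### 2.3. Interpretable sufficient conditions

One may prefer an assumption that, like (3), concerns each fixed treatment path separately.

**Assumption 4′ (Randomization with a rate)** *For each sufficiently large $c$, Assumption 4 holds for $\nu_c$ with a function $\varepsilon$, and:*

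*(i) $\int_0^\tau\varepsilon(t,\eta)\,\mathrm dt=o(\eta)$ as $\eta\to0$;*

*(ii) $\varepsilon(0,\eta)\to0$ as $\eta\to0$, and $\mathbb E\{\nu_c(Y_{\bar a})\mid A(0)\}=\mathbb E\{\nu_c(Y_{\bar a})\}$ almost surely for each $\bar a$.*

Part (i) supplies the missing factor of $\eta$. Part (ii) covers time zero, which an integral over $t$ cannot detect.

**Proposition 2** *Suppose that Assumptions 1–3 and 4′ hold. Suppose also that $\mathbb G$ is concentrated on a countable set, or that $\bar a\mapsto\nu(Y_{\bar a})$ is almost surely continuous. Then the conclusions of Theorems 1 and 2 hold.*

The stronger rate is compatible with feedback at every instant.

**Example 1 (Diffusion feedback)** *Let $W$ and $W'$ be independent Brownian motions, let $\mathcal A=C[0,\tau]$, and set*

$$A(t)=\int_0^t\sin L(s)\,\mathrm ds+W(t),\qquad L_{\bar a}(t)=\int_0^ta(s)\,\mathrm ds+W'(t),$$

*with $L=L_{\bar A}$ and $Y_{\bar a}=L_{\bar a}(\tau)$. For every Lipschitz $\nu$, the map $\bar a\mapsto\nu(Y_{\bar a})$ is continuous and Assumption 4′ holds with $\varepsilon=O(\eta^{3/2})$.*

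Each addition that Proposition 2 makes to the printed theorem is needed.

**Proposition 3 (Sharpness)** *Proposition 2 becomes false after any one of the following changes:*

*(a) $o(\eta)$ is replaced by $O(\eta)$ in (i);*

*(b) either half of (ii) is removed;*

*(c) the hypothesis of countability or continuity is removed;*

*(d) Assumption 4′ is imposed on an unbounded $\nu$ itself instead of on its truncations.*

## 3. Discussion

Once the randomization assumption is corrected, identification for functional longitudinal data follows from a finite sum. Consistency identifies its endpoint and randomization makes its drift small. Intervenability and positivity then allow a bounded error to be moved between measures. The argument never needs the discretized laws $\mathbb P_\Delta$ to have densities with respect to $\mathbb P$.

We have not revisited the estimating equations or the doubly robust formula of Ying (2024a). They re-express $\mathbb E_{\mathbb G}\{\nu(Y)\}$ using the observed law, and potential outcomes enter them only through the g-computation formula. Their causal interpretation therefore needs the same correction. Like Ying, we have taken Assumption 1 as given. It would be useful to have general conditions on the observed law that imply it.

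## Appendix A. Proofs

Section A.1 is the whole proof of the main theorem. It uses nothing from the later sections.

### A.1. Proof of Theorem 1

Fix $\Delta$ and a family with $|Z_{\bar a}|\le1$. Write $D_j=V_j-U_{j-1}$ and $S=\sum_j|D_j|$. Let $J$ be the largest $j\in\{-1,\dots,K\}$ with $|D_0|+\dots+|D_j|\le1$. On every path,

$$U_K-U_{-1}=\sum_{j=0}^K\mathbf 1\{j\le J\}(U_j-V_j)+\sum_{j=0}^JD_j+(U_K-U_J).\tag{5}$$

The event $\{j\le J\}=\{|D_0|+\dots+|D_j|\le1\}$ depends only on $\bar a$ and $\bar l(t_{j-1})$, and $\int(U_j-V_j)\,\mathrm dk_j=0$. By (2), the first sum therefore has $\mathbb P_\Delta$-integral zero. The second sum has absolute value at most $S\wedge1$. The last term has absolute value at most $2$ and vanishes unless $S>1$. Hence

$$\left|\int U_K\,\mathrm d\mathbb P_\Delta-\int\mathbb E(Z_{\bar a})\,\mathbb G(\mathrm d\bar a)\right|\le3\int(S\wedge1)\,\mathrm d|\mathbb P_\Delta|.$$

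Both $U_K$ and $S\wedge1$ are bounded by one, and $\big\||\mu|-|\mu'|\big\|_{\mathrm{TV}}\le\|\mu-\mu'\|_{\mathrm{TV}}$. So replacing $\mathbb P_\Delta$ by $\mathbb P_{\mathbb G}$ on both sides costs at most $4\|\mathbb P_\Delta-\mathbb P_{\mathbb G}\|_{\mathrm{TV}}$. Since $U_K(\bar A,\bar L)=\mathbb E(Z_{\bar A}\mid\bar A,\bar L)$, we have $\int U_K\,\mathrm d\mathbb P_{\mathbb G}=\mathbb E(QZ_{\bar A})$. This proves (4).

If $\nu$ is bounded, rescale it so that $|\nu|\le1$ and take $Z_{\bar a}=\nu(Y_{\bar a})$. Then $Z_{\bar A}=\nu(Y)$ by Assumption 3. Along the partitions of Assumption 4\*, the right side of (4) tends to zero by Assumption 1 and dominated convergence. This proves the theorem for bounded $\nu$.

For general $\nu$, let $f_m(\bar a)=\mathbf 1\{\mathbb E|\nu(Y_{\bar a})|\le m\}$. Multiplying a family by $f_m$ cannot increase $S$. The same argument, applied to $f_m(\bar a)\nu_c(Y_{\bar a})/c$, gives

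$$\mathbb E\{Qf_m(\bar A)\nu_c(Y)\}=\int f_m(\bar a)\,\mathbb E\{\nu_c(Y_{\bar a})\}\,\mathbb G(\mathrm d\bar a).\tag{6}$$

Let $c\to\infty$ and then $m\to\infty$. The left integrand is dominated by $|Q\nu(Y)|$. The right integrand is dominated by $m$ in the first limit and by $|\mathbb E\{\nu(Y_{\bar a})\}|$ in the second. ∎

### A.2. Proof of Proposition 1

Let $\tau=1$ and $\nu(y)=y$, and let $\mathbb G$ be the point mass at the zero path $\bar 0$. Let $B$ and $C$ be Bernoulli$(1/2)$ variables with $\mathbb P(B=C)=3/4$. Let $T$ be uniform on $(0,1)$ and independent of $(B,C)$. Set

$$A(t)=B\,\mathbf 1\{T\le t\},\qquad L(t)=C\,\mathbf 1\{t=1\},\qquad Y=Y_{\bar a}=C.$$

Assumption 3 holds and $\psi=1/2$.

Under $\bar a=\bar 0$, each kernel $k_j$ with $j<K$ prolongs the zero covariate path, and $k_K$ draws $C$ from its law given $B=0$. All the conditioning events involved have positive probability. Thus $\mathbb P_\Delta=\mathbb P(\,\cdot\mid B=0)$ for every $\Delta$. Assumptions 1 and 2 hold with $Q=2(1-B)$, and $\mathbb E_{\mathbb G}(Y)=1/4$.

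The difference in (3) is zero when $t=1$, and it is zero on $\{A(t)=1\}$. For $t<1$, condition on $\{A(t)=0\}$. Let $p$ be the conditional probability that treatment starts in $(t,t+\eta]$. Let $e_1,e_0\in[0,1]$ be the conditional means of $Y_{\bar a}$ when it does and does not. The exact starting time carries no further information about $(B,C)$. So the left side of (3) equals

$$\mathbb P\{A(t)=0\}\cdot2p(1-p)\,|e_1-e_0|\le2\,\mathbb P(B=1,\ t<T\le t+\eta)\le\eta\wedge1.$$

This verifies Assumption 4.

Now redefine $Y_{\bar 0}=C(1-B)$ and leave everything else unchanged. The observed law is the same, Assumptions 1–3 still hold, and the last display still applies. But now $\psi=1/8$. ∎

### A.3. Proof of Proposition 2

Fix $m$ and a large $c$. For $0<\eta<\tau$,

$$\int_0^\eta\sum_{i\ge0:\ s+i\eta<\tau}\varepsilon(s+i\eta,\eta)\,\mathrm ds=\int_0^\tau\varepsilon(t,\eta)\,\mathrm dt.$$

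So there is an $s\in(0,\eta)$ at which the sum is at most $\eta^{-1}\int_0^\tau\varepsilon(t,\eta)\,\mathrm dt$. Let $\Delta_\eta$ consist of $0$, $\tau$ and the points $s+i\eta<\tau$. For a fixed path $\bar b$, put

$$d_j(\bar b)=\mathbb E\{\nu_c(Y_{\bar b})\mid\bar A(t_j),\bar L(t_{j-1})\}-\mathbb E\{\nu_c(Y_{\bar b})\mid\bar A(t_{j-1}),\bar L(t_{j-1})\}.$$

By Assumption 4′, $d_0(\bar b)=0$ almost surely and, as $\eta\to0$,

$$\mathbb E\sum_j|d_j(\bar b)|\le\varepsilon(0,s)+\eta^{-1}\int_0^\tau\varepsilon(t,\eta)\,\mathrm dt\to0.$$

Let $\pi:\mathcal A\to\mathcal A$ be measurable with finite range $F$, and put $Z_{\bar a}=f_m(\bar a)\nu_c(Y_{\pi(\bar a)})$. Then $S_{\Delta_\eta}(Z)\le\sum_{\bar b\in F}\sum_j|d_j(\bar b)|\to0$ in $L^1$. Applying (4) to $Z/c$ gives

$$\mathbb E\{Qf_m(\bar A)\nu_c(Y_{\pi(\bar A)})\}=\int f_m(\bar a)\,\mathbb E\{\nu_c(Y_{\pi(\bar a)})\}\,\mathbb G(\mathrm d\bar a).$$

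Choose a dense sequence in $\mathcal A$ containing all atoms of $\mathbb G$. Let $\pi_n(\bar a)$ be the point nearest to $\bar a$ among its first $n$ terms, with ties broken by index. Then $\pi_n(\bar a)\to\bar a$, with equality eventually when $\bar a$ is an atom.

In the continuous case, dominated convergence along $\pi=\pi_n$ yields (6). It does so in the countable case too, because $|\mathbb P_{\mathbb G}|$ has treatment marginal $|\mathbb G|$, so that almost surely $Q=0$ unless $\bar A$ is an atom of $\mathbb G$. Finally, let $c\to\infty$ and $m\to\infty$ as in A.1. ∎

### A.4. Verification of Example 1

Continuity is clear. We may assume that $\nu$ is 1-Lipschitz and that $t+\eta\le\tau$. The observed filtration $\mathscr F_t$ is that of $(W,W')$. Put $\mathscr H=\sigma\{\bar A(t+\eta),\bar L(t)\}$ and

$$\xi=\mathbb E\{\nu_c(Y_{\bar a})\mid\mathscr F_{t+\eta}\}-\mathbb E\{\nu_c(Y_{\bar a})\mid\mathscr F_t\}.$$

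The left side of (3) for $\nu_c$ is $\|\mathbb E(\xi\mid\mathscr H)\|_1$. Given $\mathscr F_t$, the variable $\xi$ is a centred 1-Lipschitz function of $W'(t+\eta)-W'(t)$, so $\|\xi\|_2\le\sqrt\eta$.

Let $\theta_s=\sin L(t)-\sin L(s)$ and

$$\Lambda=\exp\left(\int_t^{t+\eta}\theta_s\,\mathrm dW(s)-\frac12\int_t^{t+\eta}\theta_s^2\,\mathrm ds\right).$$

On this interval $|\theta_s|\le2$ and $\|\theta_s\|_4=O(\sqrt\eta)$. Itô's isometry and the Cauchy–Schwarz inequality give $\|1-\Lambda\|_2=O(\eta)$, uniformly in $t$.

By Girsanov's theorem, under $\Lambda\,\mathrm d\mathbb P$ the drift of $A$ on this interval is frozen at $\sin L(t)$, and the increment of $W'$ is $N(0,\eta)$ and independent of $\mathscr H$. Hence $\mathbb E(\Lambda\xi\mid\mathscr H)=0$, and

$$\|\mathbb E(\xi\mid\mathscr H)\|_1\le\|(1-\Lambda)\xi\|_1=O(\eta^{3/2}).$$

Since $A(0)=0$, part (ii) holds as well. ∎

### A.5. Proof of Proposition 3

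Throughout, $\tau=1$ and $\nu(y)=y$. Except in (c), $\mathbb G$ is the point mass at $\bar 0$. In (b)–(d), we take $\varepsilon$ to be the left side of (3) plus $(\eta\wedge1)^2$.

**(a)** Use the first study in A.2.

**(b)** In that study, replace the treatment by $A(t)=B$ or by $A(t)=tB$. In both cases $\mathbb P_\Delta=\mathbb P(\,\cdot\mid B=0)$, so the formula fails as before. In the first case the left side of (3) is always zero, and only the second half of (ii) fails. In the second case it is zero for $t>0$ and $A(0)=0$, so only the first half fails.

**(c)** This is the null-set phenomenon discussed by Gill and Robins (2001). Let $X$ be uniform on $(0,1)$ and set

$$A(t)=X,\qquad L(t)=\mathbf 1\{t=1\},\qquad Y_{\bar a}=\mathbf 1\{a(0)=X\}.$$

Let $\mathbb G$ be the law of $\bar A$. Then $\mathbb P_\Delta=\mathbb P$ and $Y=Y_{\bar A}=1$. Each fixed $Y_{\bar a}$ is zero almost surely. So the left side of (3) vanishes and (ii) holds, but $\psi=0\ne1=\mathbb E_{\mathbb G}(Y)$.

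**(d)** Let $T$ and $R$ be independent and uniform on $(0,1)$. Set

$$A(t)=\mathbf 1\{T\le t,\ T<R\},\qquad Y=Y_{\bar a}=\frac{\mathbf 1\{T<R\}}{1-T},\qquad L(t)=\big(\mathbf 1\{R\le t\},\ Y\mathbf 1\{t=1\}\big).$$

Then $\psi=1$, while $Y=0$ on $\{\bar A=\bar 0\}$.

We first check randomization. The difference in (3) vanishes at $t=1$. For $t<1$, the history determines $Y$ unless $T\wedge R>t$, in which case the conditional mean is $1/(1-t)$. Put $h=\eta\wedge(1-t)$. The difference in (3) has mean zero. It is positive when treatment starts in $(t,t+h]$, and constant on the rest of $\{T\wedge R>t\}$. Its $L^1$ norm is therefore

$$2\int_t^{t+h}(1-s)\left(\frac1{1-s}-\frac1{1-t}\right)\mathrm ds=\frac{h^2}{1-t}\le1\wedge\frac{\eta^{3/2}}{\sqrt{1-t}}.$$

Since $A(0)=0$, both (i) and (ii) hold for $\nu$ itself.

We next check Assumptions 1 and 2. Put $q_j=1-t_j$. The event $\{\bar A(t_j)=\bar 0,\ R>t_{j-1}\}$ has probability $(q_{j-1}^2+q_j^2)/2$. Under $\mathbb P_\Delta$ we therefore have $Y=0$, and $R$ has density at $s\in(t_{j-1},t_j]$ equal to

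$$\frac{2(1-s)}{q_{j-1}^2+q_j^2}\prod_{i=1}^{j-1}\frac{2q_i^2}{q_{i-1}^2+q_i^2}=\frac{2(1-s)q_{j-1}}{q_{j-1}^2+q_j^2}\prod_{i=1}^{j-1}\left\{1-\frac{(q_{i-1}-q_i)^2}{q_{i-1}^2+q_i^2}\right\}.$$

Fix $s<1$. The subtracted terms sum to at most $|\Delta|/(1-s)^2$, so the density tends to one as $|\Delta|\to0$. By Scheffé's lemma, Assumption 1 holds, and under $\mathbb P_{\mathbb G}$ we have $\bar A=\bar 0$, $Y=0$ and $R$ uniform. Under $\mathbb P$, the variable $R$ has the positive subdensity $1-s$ on $\{\bar A=\bar 0\}$, which gives Assumption 2. Yet $\mathbb E_{\mathbb G}(Y)=0\ne1=\psi$. ∎

## References

Richard D. Gill and James M. Robins. Causal inference for complex longitudinal data: the continuous case. *The Annals of Statistics*, 29(6):1785–1811, 2001.

Richard D. Gill and James M. Robins. Causal inference for complex longitudinal data: the continuous time g-computation formula. *arXiv preprint math/0409436*, 2004.

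Érik Lenglart. Relation de domination entre deux processus. *Annales de l'Institut Henri Poincaré, Section B*, 13(2):171–179, 1977.

Judith J. Lok. Statistical modeling of causal effects in continuous time. *The Annals of Statistics*, 36(3):1464–1507, 2008.

Johan S. Ohlendorff, Kjetil Røysland, Anders Munch, and Thomas A. Gerds. Identification of causal effects under treatment-assigned-at-visit interventions in continuous time. *arXiv preprint arXiv:2612.07370*, 2026.

James M. Robins. A new approach to causal inference in mortality studies with a sustained exposure period—application to control of the healthy worker survivor effect. *Mathematical Modelling*, 7(9–12):1393–1512, 1986.

James M. Robins, Andrea Rotnitzky, and Daniel O. Scharfstein. Sensitivity analysis for selection bias and unmeasured confounding in missing data and causal inference models. In *Statistical Models in Epidemiology, the Environment, and Clinical Trials*, pages 1–94. Springer, 2000.

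Kjetil Røysland. A martingale approach to continuous-time marginal structural models. *Bernoulli*, 17(3):895–915, 2011.

Pål C. Ryalen, Mats J. Stensrud, and Kjetil Røysland. On causal inference with marked point process data. *arXiv preprint arXiv:2604.12977*, 2026.

Helene C. Rytgaard, Thomas A. Gerds, and Mark J. van der Laan. Continuous-time targeted minimum loss-based estimation of intervention-specific mean outcomes. *The Annals of Statistics*, 50(5):2469–2491, 2022.

Jinghao Sun and Forrest W. Crawford. Causal identification for continuous-time stochastic processes. *arXiv preprint arXiv:2211.15934*, 2022.

Andrew Ying. Causality for functional longitudinal data. In *Proceedings of the Third Conference on Causal Learning and Reasoning*, PMLR 236:665–687, 2024a.

Andrew Ying. Dynamic treatment effects under functional longitudinal studies. *arXiv preprint arXiv:2406.06868*, 2024b.

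Andrew Ying. Causal identification for complex functional longitudinal studies. In *International Conference on Learning Representations*, 2025.
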